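# Mismatched Marital Strategies: When Identical Spouses Optimally Adopt Different Interaction Styles

Claude

*Autonomous unpublished manuscript*

## Abstract

Cook et al. proposed, on the basis of Gottman's interviews, that unstable marriages are marked by a mismatch between the spouses' interaction styles. Henson, Kot, and Tung recovered two matched styles from an optimal-control model, but the link between mismatch and failure remained unexplained. In this paper, we derive that link from the same model. We assume that the largest allowed response is smaller than both spouses' return rates, and we study globally optimal solutions on long time intervals, away from the endpoints.

For identical, equally weighted spouses, a lasting mismatch occurs if and only if $\frac{4}{27}(1+c)(2-c)^2<k<c$. Here $c$ is the scaled natural level of interaction, and $k$ measures the negativity of the spouses' disposition relative to the cost of changing their behavior. For such couples, lasting mismatch occurs only in failing marriages, and the spouse who starts out happier is the one who withdraws. We find their long-run styles explicitly for every negative disposition.

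For unequal spouses with positive dispositions, we bound the mismatch in terms of their differences, uniformly in the cost. For unequal spouses with negative dispositions, we give an explicit parameter region in which exactly one spouse withdraws completely, however small their differences.

## 1 Introduction

Mathematical models have long been used to ask why some marriages last and others do not. Strogatz [1] described love with linear differential equations. Rey [2] and Bauso et al. [3] later studied the effort needed to sustain a relationship, using optimal control and mean-field games.

The line of work that we follow began with observations of couples. Gottman [4] found three stable types of marriage (validating, conflict-avoiding, and volatile) and two unstable types. Cook et al. [5] fitted an influence function to each spouse. The two functions had the same shape in the stable types and different shapes in the unstable types. Hostile couples, for example, paired a validator with a conflict avoider [5, 6]. This led to the *mismatch hypothesis*, that mismatched influence functions characterize unstable marriages. Tung [7] gave a continuous-time version of their model.

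Henson, Kot, and Tung [8] let the spouses in Tung's model choose their responses so as to maximize a shared goal. They asked how matched styles develop and why their absence goes with failure. Using the maximum principle, perturbation series, and simulations, they found conflict avoidance when changing one's behavior is free and validation when it is expensive. Different styles appeared when the goal gave all of its weight to one spouse. Henson [9] also studied spouses with different goals.

In this paper, we show that mismatch needs no difference between the spouses at all. We assume that responses are bounded by a constant smaller than both return rates. For identical, equally weighted spouses, we determine exactly when every optimal strategy over a long horizon is lastingly mismatched (Theorem 1). This happens only for negative dispositions. We then show that the initial moods assign the two roles, and that the spouse who stays engaged ends up less happy than under the best constant matched style (Theorem 2). Finally, we show that the contrast between positive and negative dispositions persists for unequal spouses (Theorem 3).

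Our results differ from earlier ones in that they describe global optima of a nonconcave problem. The closest idea in family economics is Becker's argument [10] that identical spouses can gain by specializing their labor. Asymmetric optima also occur in the static design of symmetric networks [11]. In control theory, Dhingra et al. [12] showed that constant controls are optimal for a class of positive bilinear systems. Their controls act on the diagonal of the system matrix, which makes their problem convex, whereas ours act off the diagonal. We use the storage functions of Willems [13] and their known connection with long-horizon optimality [14]. The main work lies in finding such a function.

In section 2, we recall the model. In section 3, we collect the tools that we need. We state and prove our theorems in section 4, illustrate them in section 5, and discuss their meaning and limits in section 6. Two longer calculations appear in the appendices.

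## 2 Model

We use the model of [8]. Throughout, $i\in\{1,2\}$ labels a spouse and $j$ labels the other spouse. The positivities $x_i(t)$ satisfy the state equations

$$\dot x_i=r_i(\bar x_i-x_i)+u_ix_j. \tag{1}$$

Here $\bar x_i$ is a natural disposition, $r_i$ is a return rate, and the measurable control $u_i(t)\in[0,u_{\max}]$ is the response of spouse $i$ to spouse $j$. The initial state $x(0)\in\mathbb R^2$ is fixed but arbitrary. The couple maximizes

$$J=\int_0^T F(x,u)\,dt,\qquad F=\sum_{i=1}^2\alpha_i\Big[x_i-\frac{(u_i-u_0)^2}{2\epsilon}\Big]. \tag{2}$$

The weights satisfy $\alpha_1+\alpha_2=1$. The parameter $u_0$ is the effortless response, and $1/\epsilon$ sets the cost of departing from it.

We assume throughout that

$$\alpha_1,\alpha_2>0,\qquad 0<\epsilon<\infty,\qquad 0<u_0\le u_{\max}<\min(r_1,r_2). \tag{3}$$

The last inequality keeps emotions bounded under every strategy. We call the spouses *identical* if $r_1=r_2=r$, $\bar x_1=\bar x_2=\bar x$, and $\alpha_1=\alpha_2=1/2$. Identical spouses may start in different moods.

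As in [7], a marriage succeeds if both spouses are positive in the long run and fails if both are negative. Equation (4) below shows that an optimizing spouse responds to a positive partner with $u_i\ge u_0$. Styles are therefore distinguished by the response to a negative partner, which is zero for a conflict avoider and positive for a validator.

## 3 Method: Optimal Control and Storage Functions

The state equations are affine in $u$, the integrand is concave in $u$, and the control set is compact and convex. Filippov's existence theorem and Pontryagin's maximum principle [15] thus give the following.

**Proposition 1.** *An optimal solution exists for each $T$. For every optimal solution, there are adjoint variables with $\lambda_i(T)=0$ such that*

$$\dot\lambda_i=-\alpha_i+r_i\lambda_i-u_j\lambda_j,\qquad u_i=\Pi\Big(u_0+\frac{\epsilon}{\alpha_i}\lambda_ix_j\Big) \tag{4}$$

*almost everywhere, where $\Pi$ is the projection onto $[0,u_{\max}]$.*

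We always use the continuous control given by (4). These conditions are only necessary. The maximized Hamiltonian is a maximum of affine functions of $x$, so it is convex in $x$, while Arrow's sufficiency theorem requires concavity.

Let $\omega=\min(r_1,r_2)-u_{\max}>0$. For any control, the coefficient matrix in (1) has nonnegative off-diagonal entries and row sums at most $-\omega$. Its transition matrix over an interval of length $t$ is therefore nonnegative, with maximum norm at most $e^{-\omega t}$. The same holds for the adjoint equations in backward time. Variation of constants now gives three properties.

**(P1)** The variables $x$ and $\lambda$ and their derivatives are bounded independently of $T$, and $\lambda_i\ge0$. Optimal controls are uniformly Lipschitz.

**(P2)** For a fixed control, the payoff on $[t,T]$ is an affine function of $x(t)$ with gradient $\lambda(t)$.

**(P3)** A solution of (1) and (4) that is bounded on all of $\mathbb R$ satisfies

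$$x_i(t)=\bar x_i+\int_{-\infty}^te^{-r_i(t-s)}u_ix_j\,ds,\qquad \lambda_i(t)=\frac{\alpha_i}{r_i}+\int_t^\infty e^{-r_i(s-t)}u_j\lambda_j\,ds. \tag{5}$$

It has $\lambda_i\ge\alpha_i/r_i$. It also has $x_i\ge\bar x_i$ if both dispositions are nonnegative, and $x_i\le\bar x_i$ if both are nonpositive.

We are interested in behavior away from the initial and terminal times.

**Definition 1.** The *lasting mismatch* of a couple is

$$\mu=\lim_{\tau\to\infty}\ \sup|u_1(t)-u_2(t)|,$$

where the supremum is over all $T\ge2\tau$, all optimal controls for that $T$, and all $t\in[\tau,T-\tau]$.

The couple *settles to* a finite set $Z$ if, for each $\delta>0$, there is a $\tau$ with the following property. For every $T\ge2\tau$, each optimal control stays within $\delta$ of a single point of $Z$ throughout $[\tau,T-\tau]$.

**Definition 2.** A *long-run solution* is a locally uniform limit of translates $(x^n,\lambda^n,u^n)(t_n+\cdot)$ of optimal solutions with horizons $T_n$, where $t_n\to\infty$ and $T_n-t_n\to\infty$.

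By (P1) and the Arzelà–Ascoli theorem, every such sequence has a convergent subsequence. The limit is a bounded solution of (1) and (4) on $\mathbb R$. It follows that $\mu$ is the supremum of $|u_1-u_2|$ over long-run solutions. It also follows that the couple settles to $Z$ if all long-run controls take their values in $Z$. Indeed, optimal controls are then close to $Z$ on $[\tau,T-\tau]$, and continuity keeps each one near a single point.

The next lemma adapts the usual storage-function argument [13, 14] so that it also excludes exchanges of roles. Let $\Sigma$ interchange the two coordinates. Fix a constant admissible control $u^*$ with equilibrium $x^*$, and put $F^*=F(x^*,u^*)$. Let $d(t)$ be the distance, in the maximum norm, from $x(t)$ to $x^*$. For identical spouses, let it instead be the distance to $\{x^*,\Sigma x^*\}$.

**Lemma 1.** *Suppose that, along a long-run solution, $S(t)$ is bounded and continuously differentiable and*

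$$R=F^*-F(x,u)+\dot S$$

*is nonnegative and uniformly continuous. Then $R\to0$ as $t\to\pm\infty$. If, in addition, $d\to0$ and $S$ tends to the same limit at $+\infty$ and $-\infty$, then $R\equiv0$.*

*Proof.* Take a finite-horizon optimal solution and replace its control on $[t_1,t_2]$ by $u^*$. The new state stays within $e^{-\omega(t-t_1)}d(t_1)$ of $x^*$ on this interval. At time $t_2$, it is within $d(t_1)+d(t_2)$ of the old state. By (P1), (P2), and optimality,

$$\int_{t_1}^{t_2}(F^*-F)\,dt\le K\,[d(t_1)+d(t_2)], \tag{6}$$

where $K$ does not depend on $t_1$, $t_2$, or $T$.

For identical spouses, we use $u^*$ or $\Sigma u^*$, according to which equilibrium is nearer at $t_1$. If the other one is nearer at $t_2$, we also interchange the spouses' controls after $t_2$. By symmetry, (6) again holds.

Inequality (6) passes to long-run solutions. Since $d$ and $S$ are bounded, $R$ is integrable, and uniform continuity gives $R\to0$. Under the additional assumptions, letting $t_1\to-\infty$ and $t_2\to\infty$ gives $\int R\,dt\le0$. ∎

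## 4 Analysis

For identical spouses, we introduce the dimensionless parameters

$$c=\frac{u_0}{r}\in(0,1),\qquad k=-\frac{\epsilon\bar x}{r^2},$$

and the thresholds

$$k_1=\frac4{27}(1+c)(2-c)^2,\qquad k_2=\frac{2+c-\sqrt{c^2+4c}}2 .$$

Both thresholds decrease with $c$ and equal $1/2$ at $c=1/2$. Also, $k_1>8/27$. We will see that $k_1<k_2<c$ when $c>1/2$.

**Theorem 1.** *Assume (3). Identical spouses have a lasting mismatch, $\mu>0$, if and only if*

$$k_1<k<c. \tag{7}$$

*This requires $\bar x<0$ and $u_0>r/2$. Moreover, whenever $\bar x<0$, the couple settles to $\{ru^*,\,r\Sigma u^*\}$, where $u^*$ is given in the following table.*

| Parameters | $u^*$ | Styles |
|---|---|---|
| $0<k\le k_1$ and $k<c$ | $(m,m)$ | matched, validating |
| $k_1<k<k_2$ and $c>1/2$ | $(u_-,u_+)$ | one spouse partly withdraws |
| $k_2\le k<c$ | $(0,\,c-k)$ | one avoider, one validator |
| $k\ge c$ | $(0,0)$ | matched, conflict-avoiding |

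*Here $m\in(0,c)$ solves $(c-m)(1-m)^2=k$, and*

$$u_\pm=\tfrac12\Big[c-g\pm\sqrt{(2+c-g)(3g+c-2)}\Big],$$

*where $g\in(0,1)$ solves $g^2(2+c-g)=k$.*

**Theorem 2.** *Assume (3), and consider identical spouses who satisfy (7).*

*(a) If $x_1(0)>x_2(0)$, the couple settles to the single point $ru^*$. Thus spouse 1 has the smaller response.*

*(b) If $x_1(0)=x_2(0)$ and $T$ is large enough, there are at least two optimal solutions, and none has $u_1\equiv u_2$.*

*(c) At equilibrium, the spouse with the larger response is strictly less positive, and the other spouse strictly more positive, than under the best constant matched control.*

**Theorem 3.** *Assume (3). The spouses need not be identical.*

*(a) If $\bar x_1,\bar x_2>0$, then $\mu\le2(u_{\max}-u_0)\Delta$ for every $\epsilon$, where*

$$\Delta=\Big|\log\frac{r_1\bar x_1}{r_2\bar x_2}\Big|+\Big|\log\frac{\alpha_1}{\alpha_2}\Big|+\frac{|r_1-r_2|}{2u_0}.$$

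*(b) If $\bar x_1,\bar x_2<0$, put $\hat u_i=u_0-\epsilon|\bar x_j|/r_i$. Suppose that*

$$\epsilon\,(\alpha_1|\bar x_1|+\alpha_2|\bar x_2|)\ge r_1r_2\sqrt{\alpha_1\alpha_2},\qquad \sqrt{\alpha_2}\,\hat u_2>\max(0,\sqrt{\alpha_1}\,\hat u_1). \tag{8}$$

*Then the couple settles to the single point $(0,\hat u_2)$.*

### 4.1 Case: positive dispositions

We first prove Theorem 3(a). Take a long-run solution and put

$$\Lambda_i=\lambda_i/\alpha_i,\qquad z=\log(x_1/x_2),\qquad \zeta=\log(\Lambda_2/\Lambda_1).$$

By (P3), $z$ and $\zeta$ are bounded, and

$$u_i-u_0=\min(u_{\max}-u_0,\ \epsilon\Lambda_ix_j),\qquad \frac{\Lambda_2x_1}{\Lambda_1x_2}=e^{z+\zeta}. \tag{9}$$

With $\tilde\zeta=\zeta-\log(\alpha_1/\alpha_2)$, the state and adjoint equations give

$$\dot z=\Big(\frac{r_1\bar x_1}{x_1}-\frac{r_2\bar x_2}{x_2}\Big)+r_2-r_1+u_1e^{-z}-u_2e^{z},$$

$$-\dot\zeta=\Big(\frac1{\Lambda_2}-\frac1{\Lambda_1}\Big)+r_1-r_2+u_1e^{-\tilde\zeta}-u_2e^{\tilde\zeta}.$$

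Suppose that $\nu=\sup_t\max(|z|,|\zeta|)$ exceeds $\Delta$. By passing to a limit of translates, we may assume that the supremum is attained at $t=0$. Relabeling the spouses changes the signs of both $z$ and $\zeta$, so we may also assume that $z(0)=\nu$ or $\zeta(0)=\nu$.

In either case $z(0)+\zeta(0)\ge0$, and (9) gives $u_2(0)\ge u_1(0)\ge u_0$. Hence

$$u_1(0)e^{-w}-u_2(0)e^w\le-2u_0w<-|r_1-r_2|\qquad\text{for }w>\frac{|r_1-r_2|}{2u_0}.$$

If $z(0)=\nu$, this applies with $w=z(0)$. The term in parentheses in $\dot z(0)$ is nonpositive, so $\dot z(0)<0$. If $\zeta(0)=\nu$, the same reasoning with $w=\tilde\zeta(0)$ gives $\dot\zeta(0)>0$. Neither is possible at a maximum.

Thus $|z+\zeta|\le2\Delta$. The function $w\mapsto\min(u_{\max}-u_0,e^w)$ has Lipschitz constant $u_{\max}-u_0$, and Theorem 3(a) follows from (9). ∎

For identical spouses, $\Delta=0$, so $\mu=0$ when $\bar x>0$. When $\bar x=0$, (P3) gives $x\equiv0$ and $u_i\equiv u_0$. This proves Theorem 1 for $k\le0$.

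### 4.2 Case: identical spouses with a negative disposition

We now assume that $k>0$. Put $y_i=x_i/\bar x$, so that $y_i$ measures negativity. In this subsection and in the appendices, we write $t$, $u$, and $\lambda$ for the scaled variables $rt$, $u/r$, and $2r\lambda$. A long-run solution satisfies

$$\dot y_i=1-y_i+u_iy_j,\qquad -\dot\lambda_i=1-\lambda_i+u_j\lambda_j,\qquad u_i=(c-k\lambda_iy_j)_+, \tag{10}$$

with $y_i\ge1$ and $\lambda_i\ge1$. The integrand $F$ is a negative multiple of the cost

$$C_{k,c}(y,u)=kY+\tfrac12\sum_i(u_i-c)^2,\qquad Y=y_1+y_2.$$

A constant control $u^*$ has the equilibrium

$$y_i^*=\frac{1+u_i^*}{1-u_1^*u_2^*}. \tag{11}$$

We write $C^*_{k,c}$ for $C_{k,c}(y^*,u^*)$.

If $k\ge c$, then (10) gives $u\equiv0$ at once. This is the last row of the table. For $k<c$, we need three lemmas. The first is proved in Appendix A.

**Lemma 2.** *If $0<k\le1/4$, every long-run solution is constant, with $y_1=y_2=\lambda_1=\lambda_2$.*

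For larger $k$, the maximum principle limits how far the spouses can drift apart.

**Lemma 3.** *If $k\ge1/4$, every long-run solution stays in*

$$\Omega=\Big\{y\in[1,2]^2:\ \frac{(y_1-y_2)^2}{4y_1y_2}\le\frac2{21}\Big\}.$$

*Proof.* We have $u_i\le(1-y_j/4)_+$, so $u_iy_j\le1$, and (5) gives $y_i\le2$. Let $w=y_2-y_1$. When $w\ge0$, we have $2-y_1\ge w$, and so

$$\dot w\le-w+u_2y_1\le-w+1-\tfrac14(2-y_1)^2\le1-w-\tfrac14w^2 .$$

The right side is at most $-1/144$ for $w\ge5/6$. If $w$ ever exceeded $5/6$, it would be unbounded in backward time. By symmetry, $|w|\le5/6$. Since $y_1y_2\ge1+|w|$, we get $w^2/(4y_1y_2)\le25/264<2/21$. ∎

The central step is a storage function on $\Omega$, which we construct in Appendix B.

**Lemma 4.** *Let $u^*\in[0,1)^2$ have equilibrium $y^*$, and suppose that $g=1/(y_1^*+y_2^*)\ge5/16$. Put*

$$\sigma_*=2+u_1^*+u_2^*,\qquad \hat k=g^2\sigma_*,\qquad \hat c=u_1^*+u_2^*+g.$$

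*There are smooth symmetric functions $S$ and $Q$ on the open positive quadrant such that, along the state equations and for every control,*

$$C_{\hat k,\hat c}(y,u)-C^*_{\hat k,\hat c}+\frac{d}{dt}S(y)\ge Q(y).$$

*On $\Omega$, the function $Q$ is nonnegative and can vanish only at $y^*$ and $\Sigma y^*$.*

*Proof of Theorem 1 for $0<k<c$.* If $k\le1/4$, then $k<k_1$. Lemma 2 and (10) give $u_1=u_2=m$ with $m=(c-k/(1-m)^2)_+$. Since $k<c$, we cannot have $m=0$, so $m$ is as stated.

Now let $k>1/4$. For each of the first three rows of the table, we apply Lemma 4 to the listed $u^*$.

*First row.* Here

$$g=\frac{1-m}2,\qquad \hat k=\frac{(1-m)^2(1+m)}2,\qquad \hat c=\frac{1+3m}2.$$

Since $(1-m)^3>k>1/4>(5/8)^3$, we have $g>5/16$. The function $(c-m)(1-m)^2$ decreases for $m\le c$ and equals $k_1$ at $m=(2c-1)/3$. Thus $k\le k_1$ gives $m\ge(2c-1)/3$, or

$$\theta:=\frac k{\hat k}=\frac{2(c-m)}{1+m}\in(0,1].$$

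Because $c=\theta\hat c+(1-\theta)m$,

$$C_{k,c}-C^*_{k,c}=\theta\,(C_{\hat k,\hat c}-C^*_{\hat k,\hat c})+\frac{1-\theta}2\sum_i(u_i-m)^2 .$$

We take $\tilde S=\theta S$.

*Second row.* The functions $g(2+c-g)$ and $g^2(2+c-g)$ increase on $[0,1]$. At $g=(2-c)/3$, their values are $\frac49(2-c)(1+c)<1$ and $k_1$. At $g=k_2$, their values are $1$ and $k_2$. Hence $k_1<k_2<1/2<c$, and the root $g$ in the theorem satisfies

$$\tfrac13<\tfrac{2-c}3<g<k_2.$$

The numbers $u_\pm$ are therefore real and distinct, with sum $c-g>0$ and product $1-g(2+c-g)>0$. So $0<u_-<u_+<c$. By (11), $y_1^*+y_2^*=1/g$, which gives $\hat k=k$ and $\hat c=c$. We take $\tilde S=S$ and $\theta=1$.

*Third row.* Here $y^*=(1,1+c-k)$, so

$$\hat k=g=\frac1{2+c-k}>\frac13,\qquad \hat c=c-k+g.$$

Since $k\ge k_2$, we have $k(2+c-k)\ge1$, or $k\ge g$. Using $\dot Y=2-Y+u_1y_2+u_2y_1$, we find

$$C_{k,c}-C^*_{k,c}+(k-g)\dot Y=C_{\hat k,\hat c}-C^*_{\hat k,\hat c}+(k-g)\sum_iu_i(y_j-1).$$

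The last term is nonnegative. We take $\tilde S=S+(k-g)Y$ and $\theta=1$.

In all three rows, Lemmas 3 and 4 show that every long-run solution satisfies

$$R:=C_{k,c}-C^*_{k,c}+\frac d{dt}\tilde S(y)\ \ge\ \theta\,Q(y)\ \ge\ 0 .$$

The function $R$ is Lipschitz in time by (P1). Lemma 1, rescaled, gives $Q(y(t))\to0$ as $t\to\pm\infty$. Since $\Omega$ is compact, $y(t)$ approaches $\{y^*,\Sigma y^*\}$. Since $\tilde S$ is symmetric, it has the same limit at both ends.

Lemma 1 now gives $R\equiv0$. Thus $y\equiv y^*$ or $y\equiv\Sigma y^*$, and the state equations give $u\equiv u^*$ or $u\equiv\Sigma u^*$. This proves the table, and criterion (7) follows from it. ∎

### 4.3 Which spouse withdraws

To prove Theorem 2, take any optimal solution and interchange the spouses' controls from time $t$ onward. By symmetry, the new payoff on $[t,T]$ equals the payoff of the old control started from $\Sigma x(t)$. Optimality and (P2) give

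$$(x_1-x_2)(\lambda_1-\lambda_2)\ge0\qquad\text{for all }t.$$

Suppose that $x_1(0)>x_2(0)$. The two factors never vanish together. If they did, uniqueness for the locally Lipschitz system (1), (4) would make the solution symmetric at all times. The pair $(x_1-x_2,\lambda_1-\lambda_2)$ therefore cannot pass from the closed first quadrant to the closed third quadrant, and $x_1\ge x_2$ throughout. By (11), the more positive spouse has the smaller response at equilibrium. This proves (a).

If $x_1(0)=x_2(0)$, the mirror image of an optimal solution is also optimal. By Theorem 1, the two differ when $T$ is large. This proves (b).

For (c), we use the scaled variables. The best constant matched control minimizes the strictly convex equilibrium cost $2k/(1-m)+(m-c)^2$. It therefore solves $(c-m)(1-m)^2=k$, and its negativity is $y_m=1/(1-m)$. The function

$$\phi(y)=\frac1y+(c-ky^2)_+$$

is strictly decreasing for $y>0$, and $\phi(y_m)=1$. For the mismatched long-run solution, (10) gives $\lambda_i=y_j^*$, and hence $\phi(y_j^*)=y_i^*/y_j^*$. Since $y_1^*<y_2^*$, we conclude that $y_1^*<y_m<y_2^*$. ∎

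### 4.4 Case: unequal spouses with negative dispositions

We return to the original variables and prove Theorem 3(b). Along a long-run solution, put

$$\eta_i=\bar x_i-x_i\ge0,\qquad w_i=\sqrt{\alpha_i}\,u_i,\qquad \beta_i=\sqrt{\alpha_i}\,\hat u_i,\qquad \theta_i=\frac{\alpha_i|\bar x_i|}{\alpha_1|\bar x_1|+\alpha_2|\bar x_2|}.$$

Let $p_i\ge0$ be the bounded solution of $\dot p_i=r_i(w_i-p_i)$. By (5), $\eta_j\ge|\bar x_i|\,p_j/(r_j\sqrt{\alpha_j})$. The first condition in (8) then gives

$$E:=\sum_i\Big(\frac{\epsilon\alpha_i}{r_i}u_i\eta_j-\theta_iw_ip_j\Big)\ge0.$$

We write $\simeq$ for equality up to a constant and the time derivative of a polynomial in $(\eta,p)$. Since $\dot\eta_i=-r_i\eta_i+u_i(|\bar x_j|+\eta_j)$,

$$-\epsilon F\simeq E+\sum_i\big(\tfrac12w_i^2-\beta_iw_i+\theta_iw_ip_j\big).$$

Put $W=w_2-\beta_2$ and $P=p_2-\beta_2$. The equations for the $p_i$ give

$$p_1\simeq w_1,\qquad p_1(w_1-p_1)\simeq0,\qquad P(W-P)\simeq0.$$

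Expanding the squares below and using $\theta_1+\theta_2=1$, we obtain $-\epsilon F\simeq R$, where

$$R=E+(\beta_2-\beta_1)w_1+\frac{\theta_1}2\big[(w_1+P)^2+(W-P)^2\big]+\frac{\theta_2}2\big[(W+p_1)^2+(w_1-p_1)^2\big].$$

Every term of $R$ is nonnegative. The same identity holds at the equilibrium of $u^*=(0,\hat u_2)$, where $R=0$. This fixes the constant, so that $R=\epsilon(F^*-F)+\dot S$ for a polynomial $S(\eta,p)$.

By Lemma 1, $R\to0$ as $t\to\pm\infty$. Since $\beta_2>\beta_1$, this forces $w_1$, then $P$, and then $W$ to tend to zero. Thus $u\to u^*$. Boundedness and exponential stability imply that $x$ and $p$ tend to their equilibrium values at both ends. Lemma 1 now gives $R\equiv0$, and hence $u\equiv u^*$. ∎

## 5 Results

We illustrate the theorems with $r_1=r_2=0.6$, $u_0=0.5$, $u_{\max}=0.55$, and $\alpha_1=\alpha_2=1/2$. All numbers come from the formulas above.

### 5.1 Example 1: Changing $\epsilon$

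Let $\bar x_1=\bar x_2=-0.4$, so that $c=5/6$ and $k=10\epsilon/9$. Both spouses validate equally until $\epsilon\approx0.333$, where one of them begins to withdraw. From $\epsilon\approx0.372$, that spouse is a complete conflict avoider. The other continues to validate until $\epsilon=0.75$, after which both avoid conflict.

The change from validation to avoidance thus passes through a validator–avoider marriage. If both dispositions are instead $+0.4$, there is no lasting mismatch for any $\epsilon$.

### 5.2 Example 2: Changing the initial moods

Keep $\bar x_1=\bar x_2=-0.4$ and let $\epsilon=0.48$. If spouse 1 starts out happier, by any amount, the responses settle to $(0,\,0.18)$, with equilibrium positivities $(-0.40,\,-0.52)$. If spouse 2 starts out happier, the roles are reversed. The diagonal $x_1(0)=x_2(0)$ is a line of indifference, of the kind studied by Skiba [16].

For comparison, the best constant matched response is about $0.078$. It gives each spouse a positivity of about $-0.46$.

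### 5.3 Example 3: Nearly identical spouses

Keep $\epsilon=0.48$ and $\bar x_1=-0.4$, and let $\bar x_2=-0.4(1+\delta)$ with $\delta>0$. Conditions (8) hold, and the lasting mismatch is $0.18$, no matter how small $\delta$ is. If we reverse the signs of both dispositions, the lasting mismatch is at most $0.1\,\delta$.

## 6 Discussion

Our aim was to explain why mismatched styles accompany failure. Under assumption (3), identical spouses who optimize a shared goal can be lastingly mismatched only if their marriage fails. In the third row of Theorem 1, they form the validator–avoider pairing that Cook et al. [5] associated with hostile couples.

The mechanism is the feedback between the spouses. When both are positive, my response makes me happier, which increases what my partner gains by responding to me. The two responses reinforce each other and stay close. When both are negative, my response makes me unhappier, which increases what my partner loses by responding. Negativity circulates only if both spouses respond, so one withdrawal breaks the loop. Within the range (7), it is cheaper to concentrate the withdrawal in one spouse than to share it.

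In this setting, mismatch is a symptom of failure. The sign of the outcome is set by the dispositions, and failing couples outside the range (7) remain matched. Mismatch does, however, shift the burden of unhappiness onto the spouse who stays engaged.

Our analysis does not cover dispositions of opposite signs, responses as large as the return rates, or spouses with separate goals. For unequal spouses, (8) is a sufficient condition only. The model also does not produce pairings that involve a volatile spouse. These are natural directions for further work.

### 6.1 How robust is the mismatch to $T$ and to the initial moods

Henson et al. [8] asked whether the observed styles depend on the length of an interview or on the moods at its start. For identical spouses with a negative disposition, our theorems answer both questions. The pair of long-run styles depends on neither, and the time needed to approach it to a given accuracy is bounded independently of $T$. The assignment of mismatched styles to the spouses does depend on the initial moods, and it does so discontinuously.

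This also matters for computation. In exact arithmetic, a forward-backward sweep that starts from equal moods and a symmetric guess has only symmetric iterates. By Theorem 2(b), it cannot converge to an optimum in the range (7) when $T$ is large.

## Appendix A: Proof that styles match for $0<k\le1/4$

We prove Lemma 2 by comparing upper and lower bounds, a standard device for mixed monotone systems. Let $a\ge1$ and $b$ be the infimum and supremum of the four functions $y_1,y_2,\lambda_1,\lambda_2$ over all times. Suppose that $a<b$.

By (10), each of $u_iy_j$ and $u_j\lambda_j$ has the form $\xi(c-k\xi\xi')_+$ with $\xi,\xi'\in[a,b]$. Let $p$ maximize $\xi(c-ka\xi)$ on $[a,b]$. Since $b>1$, equation (5) shows that this maximum is positive and that

$$b\le1+p(c-kap). \tag{12}$$

The function $\xi(c-kb\xi)$ is concave, so its minimum on $[a,b]$ is at an endpoint. Equation (5) thus also gives one of the following two lower bounds on $a$.

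### A.1 Case 1: $a\ge1+a(c-kab)$

Subtracting from (12),

$$b-a\le(c-kap)(p-a)+ka^2(b-p).$$

We have $c-kap<1$. Also $ka^2\le kap<c<1$, since the maximum in (12) is positive. The right side is therefore less than $b-a$, a contradiction.

### A.2 Case 2: $a\ge1+b(c-kb^2)$

Subtracting from (12),

$$(1-kb^2)(b-a)\le(b-p)\,[ka(b+p)-c]. \tag{13}$$

If $p=b$, then (12) gives $kab^2\le1-(1-c)b<1$. The left side of (13) is then positive and the right side is zero, which is impossible.

So $p<b$, and maximality gives $c-2kap\le0$. Thus $c-kap\le c/2<1/2$, and (12) gives $b<2$. Since $k\le1/4$, the left side of (13) is positive. Using $b-p\le b-a$ and then (12), we get

$$1-\frac{b^2}4\le ka(b+p)-c\le kab-\frac{b-1}p. \tag{14}$$

If $b\le3/2$, the right side of (14) is at most $b^2/4-1+1/b$. This would give $b^2/2+1/b\ge2$, which is false on $[1,3/2]$.

If $3/2<b<2$, then (12) and $c<1$ give $ka\le(p+1-b)/p^2$. The right side of (14) is then at most $1/p-b(b-1)/p^2$. This expression increases for $p\le2b(b-1)$, and in particular for $p\le b$. It is therefore at most $(2-b)/b$. Dividing (14) by $2-b$ gives $b(2+b)\le4$, which is also false.

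Both cases are impossible, so $a=b$. ∎

## Appendix B: The storage function

We prove Lemma 4. Define

$$q=y_1y_2,\qquad D=\frac{Y-1}q,\qquad \sigma=YD,\qquad v_i=\frac{y_i-1}{y_j}.$$

The control $v$ holds the state at $y$, since $\dot y_i=y_j(u_i-v_i)$. Direct calculation gives

$$1+v_i=Dy_i,\qquad v_1+v_2=\sigma-2,\qquad v_1v_2=1-D. \tag{15}$$

At $y^*$, we have $v=u^*$, $Y=1/g$, and $\sigma=\sigma_*$. Since $y_i^*\ge1$ and $q\le Y^2/4$,

$$\tfrac5{16}\le g\le\tfrac12,\qquad \hat k=g^2\sigma_*\ge4g^2(1-g). \tag{16}$$

Put $h=Y-1/g$ and $f=\sigma-\sigma_*$. For $Y>1$, the pair $(Y,\sigma)$ determines $y$ up to order. On $\Omega$, therefore, $f=h=0$ only at $y^*$ or $\Sigma y^*$.

### B.1 Construction

Let

$$s=\frac Y2,\qquad B=2-\frac1s,\qquad \ell=\frac{(y_1-y_2)^2}{4q},\qquad \ell_0=\frac2{21}.$$

On $\Omega$, we have $1\le B<2$ and $0\le\ell\le\ell_0$. For fixed $Y$, put

$$V(\ell)=(6B-2-2g)\ell+4B\ell^2,\qquad V_0=V(\ell_0),\qquad \rho(Y)=\frac{2+\frac32g-2B-V_0}{2s^2}.$$

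Our storage function is

$$S(y)=(1-g)\log q+\sigma_*\log Y-hD+\int_{1/g}^Y\rho(\xi)\Big(\xi-\frac1g\Big)\,d\xi. \tag{17}$$

Write $A_i=v_i-\hat c+y_j\,\partial S/\partial y_i$. Completing the square in $u$ gives

$$C_{\hat k,\hat c}(y,u)-C^*_{\hat k,\hat c}+\dot S=Q(y)+\tfrac12\sum_i(u_i-v_i+A_i)^2,$$

where

$$Q(y)=C_{\hat k,\hat c}(y,v)-C^*_{\hat k,\hat c}-\tfrac12(A_1^2+A_2^2).$$

It remains to show that $Q$ is nonnegative on $\Omega$ and vanishes there only when $f=h=0$.

### B.2 Reduction to one inequality

By (15), $C_{\hat k,\hat c}(y,v)$ equals $\hat kY+D+\frac12(f-g)^2$ plus a constant. Substituting $D=(\sigma_*+f)/Y$ gives

$$C_{\hat k,\hat c}(y,v)-C^*_{\hat k,\hat c}=\frac{f^2}2-\frac gYfh+\frac{\hat k}Yh^2. \tag{18}$$

Next, $v_i-\hat c=f-v_j-g$ and $y_j\,\partial D/\partial y_i=-v_j/y_i$. Differentiating (17), we find

$$A_i=f+\Big[(1-g)\frac{y_j}{y_i}-v_j-g\Big]+\Big(\frac{\sigma_*}Y-D\Big)y_j+\frac{hv_j}{y_i}+\rho hy_j .$$

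The square bracket equals $-gh/y_i$, and $\sigma_*/Y-D=-f/Y$. With $n=g-\rho q$, this becomes

$$A_i=\frac{y_i}Yf+\frac{v_j-n}{y_i}\,h. \tag{19}$$

Let $\chi=g+v_1+v_2-2n$. Equations (18) and (19) give

$$2Q=\frac{2q}{Y^2}\Big(f-\frac{Y\chi}{2q}h\Big)^2+\frac{\hat ks-G}{s^2}\,h^2,\qquad G=s^2\Big[\sum_i\frac{(v_j-n)^2}{y_i^2}+\frac{\chi^2}{2q}\Big].$$

It is thus enough to prove that $G<\hat ks$ on $\Omega$. Equivalently, we must show that

$$(2-B)\,G<\hat k. \tag{20}$$

### B.3 Proof of inequality (20)

Put $L=1+\ell=s^2/q$, $N=1+n$, and $\pi_i=s/y_i$. Then $1+v_j=B\pi_i$, $\pi_1+\pi_2=2L$, and $\pi_1\pi_2=L$. Hence

$$G=\sum_i\pi_i^2(B\pi_i-N)^2+2L\big(BL-N+\tfrac g2\big)^2 .$$

The power sums are

$$\sum_i\pi_i^2=4L^2-2L,\qquad \sum_i\pi_i^3=8L^3-6L^2,\qquad \sum_i\pi_i^4=16L^4-16L^3+2L^2 .$$

Substituting these and completing the square in $N$ gives

$$G=\big[2NL-B(4L^2-2L)-\tfrac g2\big]^2+U(\ell),$$

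where

$$U(\ell)=2B\ell(1+\ell)(B-g+B\ell)+\tfrac14g^2(1+2\ell).$$

Since $NL=(1+g)L-\rho s^2$, our choice of $\rho$ makes the square bracket equal to $V_0-V(\ell)$.

Let $\kappa=\ell/\ell_0\in[0,1]$. Because $6B-2-2g\ge3B\ge4B\ell_0$, we have $4B\ell_0^2\le V_0/2$. Therefore

$$[V_0-V(\ell)]^2=(1-\kappa)^2(V_0+4B\ell_0^2\kappa)^2\le(1-\kappa)^2\big(1+\tfrac\kappa2\big)^2V_0^2\le(1-\kappa)V_0^2 .$$

For fixed $B$, the polynomial $U$ has nonnegative coefficients, so it is convex for $\ell\ge0$. It follows that

$$G\le(1-\kappa)\big(V_0^2+\tfrac14g^2\big)+\kappa\,U(\ell_0). \tag{21}$$

Using $g\ge5/16$, we have

$$0<V_0=\tfrac{268}{441}B-\tfrac4{21}(1+g)\le0.61\,(B-0.4),$$

$$U(\ell_0)=\tfrac{2116}{9261}B\big(B-\tfrac{21}{23}g\big)+\tfrac{25}{84}g^2\le0.23\,(B-0.14)^2+0.3\,g^2 .$$

For $b\le B\le2$, the arithmetic–geometric mean inequality gives $(2-B)(B-b)^2\le\frac4{27}(2-b)^3$. This bound is less than $0.61$ for $b=0.4$ and less than $1$ for $b=0.14$. Since $0.61^3<0.23$ and $2-B\le1$, inequality (21) gives

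$$(2-B)\,G\le0.23+0.3\,g^2 .$$

Finally, $g^2(3.7-4g)$ increases on $[5/16,1/2]$. By (16),

$$\hat k-0.3\,g^2\ge g^2(3.7-4g)\ge\tfrac{25}{256}\cdot2.45>0.239 .$$

This proves (20), and with it Lemma 4. ∎
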